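# Instance-Optimal Estimation of the Fréchet Inception Distance Beyond Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fréchet Inception Distance (FID) is computed on embeddings that are far from Gaussian. Its sample complexity, however, has been determined only for Gaussian data with a known reference distribution [CLTZ26]. We study FID estimation between two *unknown, arbitrary* distributions on $\mathbb R^d$ with finite fourth moments and bounded, possibly singular, covariances. The answer depends on two numbers: the variance $\sigma^2$ of the Gaussian transport potentials, and the Frobenius norm $\tau$ of the whitened fourth-moment tensor.

1. We introduce Self-Consistent Leverage Reweighting (SLR), an estimator with no pilot sample, sample splitting or truncation order. With $n$ samples from each distribution its error is $O(\frac{\sigma}{\sqrt n}+\frac\tau n)$, provided that $n\gtrsim\tau(\log\log n)^2$. Under bounded kurtosis, $\tau\asymp d$ and $n\gtrsim d$ suffices.
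2. We prove a matching local minimax lower bound at every well-conditioned pair satisfying mild tail conditions. In particular, the Gaussian sample complexity is not universal: clustered features can require $d^{3/2}$ samples for constant error.
3. SLR runs in $O(nd^{\omega-1}\log^3n)$ arithmetic operations. It also produces a standard error, which gives asymptotically exact confidence intervals when the term $\sigma/\sqrt n$ dominates.

The main new tool is a second-moment inequality for determinants of random kernel matrices with zero diagonal.

## 1 Introduction

Generative models are routinely compared by their Fréchet Inception Distance [HRU+17]. If the embeddings of real and generated images have laws $P,Q$, with means $\mu,\nu$ and covariances $A,B$, the FID is

$$D=D(P,Q):=\|\mu-\nu\|^2+\operatorname{Tr}A+\operatorname{Tr}B-2\operatorname{Tr}\big((A^{1/2}BA^{1/2})^{1/2}\big).$$

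This is the squared 2-Wasserstein distance between the moment-matched Gaussians [Gel90]. Substituting empirical moments introduces a bias large enough to reverse the ranking of two models [BSAG18, CF20].

Chen, Li, Tian and Zhu [CLTZ26] recently resolved the estimation problem when $Q$ is Gaussian and $P$ is known. They show that the plug-in bias has order $d^2/n$, while the optimal sample complexity at error $\epsilon$ is $\Theta(d/\epsilon^2)$. Neither hypothesis holds in applications. Inception features are multimodal and fail tests of normality [JRV+24], and the reference moments are themselves computed from a finite dataset. Since $D$ is defined for any distributions with second moments, we ask:

> *How many samples does FID estimation require for general distributions, and which properties of the distributions determine the answer?*

### 1.1 Our results

Let $\xi$ be the centered and whitened version of $X\sim P$, and let $\xi'$ be an independent copy. Put

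$$\tau(P):=\big\|\mathbb E\,\xi^{\otimes4}\big\|_F=\big(\mathbb E\langle\xi,\xi'\rangle^4\big)^{1/2},\qquad \tau:=\max\{d,\tau(P),\tau(Q)\}.$$

The quantity $\tau(P)^2$ is Koziol's multivariate kurtosis [Koz89]. If every one-dimensional marginal has kurtosis at most $\kappa$, then $\tau\le\kappa d$. Let $\sigma^2/n$ be the variance of the oracle estimator that knows the optimal transport potentials between the moment-matched Gaussians and averages them over the samples. Section 2.2 gives the formal definitions. We normalize so that $A,B\preceq I$.

1. **Upper bound (Theorem 1).** Suppose $n\gtrsim\min\{\kappa d,\ \tau(\log\log n)^2\}$. Then SLR agrees with the oracle estimator up to $O(\tau/n)$, so with probability at least $0.9$,
$$|\widehat D-D|\lesssim\frac{\sigma}{\sqrt n}+\frac{\tau}{n}.\tag{1}$$
We assume no independence of coordinates, no concentration of norms, no moments beyond the fourth, and no lower bound on eigenvalues. The estimator is not given $\sigma$, $\tau$ or $\kappa$.
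2. **Instance optimality (Theorem 2).** At every well-conditioned pair $(P,Q)$ satisfying two tail conditions, (1) is the minimax rate over a small neighborhood of that pair.
3. **Inference and computation (Corollary 2, Proposition 3).** SLR comes with a standard error, and both are computed in $O(nd^{\omega-1}\log^3n)$ operations.

**Table 1.** Error at constant failure probability, up to constants. Both distributions are unknown in the SLR rows, which assume the sample size condition of Theorem 1.

| Method | Distributions | Error |
|---|---|---|
| Plug-in, analyzed in [CLTZ26] | Gaussian, $P$ known | $\sqrt{d/n}+d^2/n$ |
| $\mathrm{FID}_\infty$ [CF20], analyzed in [CLTZ26] | Gaussian, $P$ known | $\sqrt{d/n}+d^3/n^2$ |
| Relative Taylor debiasing [CLTZ26] | Gaussian, $P$ known | $\sqrt{d/n}$ |
| SLR | Gaussian | $\sqrt{D/n}+d/n$ |
| SLR | bounded kurtosis | $\sqrt{dD/n}+d/n$ |
| SLR | whitened norms $O(\sqrt d)$ | $\sqrt{dD/n}+d^{3/2}/n$ |
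| SLR | finite fourth moments | $\sigma/\sqrt n+\tau/n$ |

The Gaussian row recovers the $O(d/\epsilon^2)$ bound of [CLTZ26], under whose normalization $D=O(d)$. It improves that bound to $O(d/\epsilon)$ when $D\le\epsilon d$, which is the regime of a good generator. This is consistent with their lower bound, whose hard instance has $D=d/8$.

For the unsquared distance $\sqrt D$, we find that $O(d/\epsilon^2)$ samples suffice for all distributions of bounded kurtosis. On the other hand, a distribution with $k$ well-separated cluster directions can have $\tau\asymp d+k^{3/2}$, and no estimator avoids this cost (Remark 1).

We do not know whether the factor $(\log\log n)^2$ in the sample size condition is needed for unbounded kurtosis. It does not enter the error bound. We have not optimized constants, and we report no experiments.

### 1.2 Our techniques

**Reduction to log-determinants.** A Coulson-type formula [Cou40] gives

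$$\operatorname{Tr}\big((A^{1/2}BA^{1/2})^{1/2}\big)=\frac1\pi\int_0^\infty\log\det(I+t^2AB)\,\frac{dt}{t^2}.$$

We write this determinant as that of a non-symmetric block matrix to which each sample, from either distribution, contributes a rank-one term.

**Debiasing by reweighting.** The plug-in bias comes from the interaction of each sample with itself. For Gaussian data these interactions are nearly equal across samples. For general data they vary, so each sample needs its own correction. We give sample $i$ the weight $1/(1-\mathrm{lev}_i)$, where $\mathrm{lev}_i$ is its leverage score *in the reweighted matrix*.

**Hollow determinants.** Near the population leverage scores, the reweighted determinant factors exactly into the target, the exponential of a sample mean, and a nonlinear factor. The last factor is a series of determinants of kernel matrices whose diagonals have been deleted. A $k\times k$ determinant of this kind has about $k!/e$ terms, so the triangle inequality bounds its second moment only at the scale $(k!)^2$. That is too large for the series to converge. Lemma 6 reduces the scale to $k^k$ using only the fourth moment of the kernel.

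**Removing the oracle.** The same estimate controls the nonlinear factor on a complex ball of weights. Cauchy's estimates then show that the self-consistent weights exist and are within Euclidean distance $O(\tau/n)$ of the population weights, after taking reciprocals. They also give a rapidly converging algorithm.

### 1.3 Related work

**FID and Gaussian $W_2$ estimation.** The closest work is [CLTZ26], discussed above. Limit laws for the plug-in estimator in fixed dimension appear in [RMS16]. The random matrix correction of [TC19] handles two unknown, well-conditioned covariances. It is built on the Marchenko–Pastur model and guarantees an asymptotic error of $o(d)$.

**Debiasing smooth functionals.** Koltchinskii [Kol24] estimates smooth trace functionals of a Gaussian covariance. Kong and Valiant [KV17] estimate spectral moments by summing over cycles of a Gram matrix. Chang and Kuchibhotla [CK26] use cross-fitted Taylor expansions under moment assumptions, and reach $d\log^2n=o(n)$ for precision matrix and regression functionals. Their general bounds depend on norms of derivatives of the functional. For FID these norms grow with the dimension and blow up near singular covariances.

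**Sources of our methods.** Inversion bias is studied in [DLDM21]. Niu, Liao, Ling and Mahoney [NLLM25] show that the weights $1/(1-\ell_i)$ reduce it in row sampling, when the population leverage scores $\ell_i$ are bounded and supplied to the algorithm. Our population weights are the analogue of theirs, but here they must be learned from the same samples and may be unbounded.

Log-determinants with a self-consistent diagonal also occur in the adaptive TAP method of statistical physics [OW01, MFC+19]. Our differential-operator calculus for rank-one updates follows [MSS15]. Our lower bound uses the standard chi-squared mixture method. Its Gaussian and discrete special cases correspond to the testing bounds of [CM13] and [Pan08].

## 2 Preliminaries

### 2.1 Notation

The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ and the constants $c,C$ are universal unless subscripted. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^p}$ for moments of random variables. The all-ones vector is $\mathbf 1$, and $\mathbb I$ denotes an indicator. Multiplying or inverting $d\times d$ matrices takes $O(d^\omega)$ operations in exact arithmetic. Throughout, $n\ge16$.

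### 2.2 Problem definition

**Model 1.** We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, where $P,Q$ are unknown distributions on $\mathbb R^d$.

**Assumption 1.** $P$ and $Q$ have finite fourth moments, and $A,B\preceq I$.

**Problem 1.** Given $\epsilon>0$, output $\widehat D$ with $\mathbb P[|\widehat D-D|>\epsilon]\le\frac13$.

A known reference is a special case, since one can then simulate the $X_i$ from $\mathcal N(\mu,A)$.

Fix a singular value decomposition $A^{1/2}B^{1/2}=O_1\Lambda O_2^\top$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_a\in[0,1]$. Using pseudoinverses if necessary, define

$$\xi:=O_1^\top A^{-1/2}(X-\mu),\qquad \zeta:=O_2^\top B^{-1/2}(Y-\nu).$$

Almost surely $(X-\mu)^\top(Y-\nu)=\xi^\top\Lambda\zeta$. The covariances of $\xi,\zeta$ are projections, and $\mathbb E\xi_a^2=\mathbb E\zeta_a^2=1$ whenever $\lambda_a>0$. The *transport potentials* are

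$$\psi(X):=\|X-\nu\|^2-\xi^\top\Lambda\xi,\qquad \varphi(Y):=\|Y-\mu\|^2-\zeta^\top\Lambda\zeta.$$

Expanding squares gives

$$\|X-Y\|^2=\psi(X)+\varphi(Y)-\|\mu-\nu\|^2+(\xi-\zeta)^\top\Lambda(\xi-\zeta),\qquad D=\mathbb E\psi+\mathbb E\varphi-\|\mu-\nu\|^2.\tag{2}$$

Let $\bar\psi,\bar\varphi$ be the centered potentials. Let $\kappa\ge1$ be the least number that bounds $\mathbb E\langle v,\xi\rangle^4$ and $\mathbb E\langle v,\zeta\rangle^4$ for all unit vectors $v$. With $\tau$ as in Section 1.1, define

$$\sigma^2:=\mathbb E\bar\psi^2+\mathbb E\bar\varphi^2,\qquad \tau_*:=\min\{\kappa d,\ \tau(\log\log n)^2\}.$$

### 2.3 Fourth-moment bounds

**Lemma 1.** *Let $\chi,\chi'$ be independent, each distributed as $\xi$ or as $\zeta$.*

*(a) For real $M$, $\mathbb E(\chi^\top M\chi)^2\le\tau\|M\|_F^2$. In particular, $\mathbb E\|\chi\|^4\le d\tau\le\tau^2$.*

*(b) For complex $M$, $\mathbb E|\chi^\top M\chi'|^4\le\min\{\tau^2\|M\|^4,\ \kappa^2\|M\|_F^4\}$. In particular, $\tau\le\tau_*$.*

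*(c) For complex diagonal matrices $M_j$, $\ \sum_j\mathbb E|\chi^\top M_j\chi'|^4\le\tau^2\max_a\sum_j|(M_j)_{aa}|^4$.*

*Proof.* The left side of (a) is $\langle\mathbb E\chi^{\otimes4},M\otimes M\rangle$, so Cauchy–Schwarz applies. Next,

$$\mathbb E|\chi^\top M\chi'|^4=\big\langle\mathbb E\chi^{\otimes4},\ (M\otimes M\otimes\overline M\otimes\overline M)\,\mathbb E\chi'^{\otimes4}\big\rangle.$$

This gives the first bound in (b). For (c), sum this identity over $j$ and bound each entry of the resulting diagonal operator by Hölder's inequality.

Finally, Minkowski's inequality gives $\|\chi^\top N\chi\|_{L^2}\le\sqrt\kappa\operatorname{Tr}N$ for real $N\succeq0$. Using this twice yields $\mathbb E|\chi^\top M\chi'|^4\le\kappa\,\mathbb E\|M\chi'\|^4\le\kappa^2\|M\|_F^4$. ∎

**Lemma 2.** *Let $v\ge1$, and suppose that $\xi^\top M\xi$ and $\zeta^\top M\zeta$ have variance at most $v\|M\|_F^2$ for all symmetric $M$. Then $\sigma^2\le16vD$.*

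*Proof.* Up to a constant, $\psi(X)=2(\mu-\nu)^\top(X-\mu)+\xi^\top M\xi$, where $M=O_1^\top A^{1/2}(A^{1/2}O_1-B^{1/2}O_2)$. We have

$$\|M\|_F^2\le\|A^{1/2}O_1-B^{1/2}O_2\|_F^2=D-\|\mu-\nu\|^2.$$

Hence $\operatorname{Var}\psi\le8vD$. The same holds for $\varphi$. ∎

### 2.4 Admissible seminorms

We need some estimates both pointwise and uniformly in a parameter $t$. The following definition treats the two cases together. A seminorm on complex functions on a countable set $E\subset\mathbb C$ is *admissible* if

$$\|G\|_\circ^4=\sum_mc_m|\delta_mG|^4\qquad\text{and}\qquad\sup_E|G|\le\|G\|_\circ.$$

Here $c_m>0$, and each $\delta_mG$ is a value $G(t)$ or a difference $G(t)-G(t')$ at fixed points of $E$. For example, $|G(t)|$ is admissible on $E=\{t\}$.

**Lemma 3.** *Let $\|\cdot\|_\circ$ be admissible.*

*(a) A $k\times k$ matrix $M$ of functions satisfies $\|\det M\|_\circ^2\le k^2\prod_i\sum_j\|M_{ij}\|_\circ^2$.*

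*(b) Let $z_1,\dots,z_N$ be independent. For each $r$-subset $T\subseteq[N]$, let $G_T$ be a random function determined by $(z_i)_{i\in T}$, with mean zero in each of these variables separately. Then $\mathbb E\|\sum_TG_T\|_\circ^2\le3^r\sum_T\mathbb E\|G_T\|_\circ^2$.*

*Proof.* (a) At every point of $E$, row $i$ has Euclidean norm at most $r_i:=(\sum_j\|M_{ij}\|_\circ^2)^{1/2}$. Changing one row at a time and using Hadamard's inequality gives

$$|\delta_m\det M|\le\sum_i\Big(\sum_j|\delta_mM_{ij}|^2\Big)^{1/2}\prod_{i'\ne i}r_{i'}.$$

Take the weighted $\ell_4$ norm in $m$ and apply Minkowski's inequality.

(b) In $\ell_4$, the second derivative of the squared norm in direction $y$ is at most $6\|y\|^2$. Thus martingale differences $d_i$ satisfy $\mathbb E\|\sum d_i\|_\circ^2\le3\sum\mathbb E\|d_i\|_\circ^2$ (see also [Pin94]). Apply this to $d_i=\sum_{\max T=i}G_T$. Then condition on $z_i$ and use induction on $r$. ∎

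## 3 Self-Consistent Leverage Reweighting

Section 3.1 defines the estimator. Section 3.2 expands it around the population leverage scores.

### 3.1 The estimator

Embed both samples in $\mathbb R^{2d+2}=\mathbb R\oplus\mathbb R^d\oplus\mathbb R\oplus\mathbb R^d$ by

$$z_i:=n^{-1/2}(1,X_i,0,0),\qquad z_{n+i}:=n^{-1/2}(0,0,1,Y_i),\qquad i\in[n].$$

Let $\Omega$ be the block matrix whose only nonzero blocks are $\Omega_{24}=I_d$ and $\Omega_{42}=-I_d$. For $t>0$ and inverse weights $u\in\mathbb R^{2n}$, put

$$H_t(u):=\frac{\Omega}{t}+\sum_{i=1}^{2n}\frac{z_iz_i^\top}{u_i},\qquad \mathrm{lev}_i(t,u):=\frac{z_i^\top H_t(u)^{-1}z_i}{u_i}.$$

The self-consistency equations are

$$u_i=1-\mathrm{lev}_i(t,u),\qquad i\in[2n].\tag{3}$$

To interpret (3) when $t$ or some $u_i$ vanishes, define

$$\Delta_t(u):=t^{2d}\Big(\prod_iu_i\Big)\det H_t(u),\qquad F_t(u):=\log|\Delta_t(u)|-\sum_iu_i.$$

Let $m_X:=\frac1n\sum_{i\le n}u_i^{-1}$, and let $\bar X_u$ be the mean of the $X_i$ with weights $u_i^{-1}$. Let $A_u:=\frac1n\sum_{i\le n}u_i^{-1}(X_i-\bar X_u)(X_i-\bar X_u)^\top$, and define $m_Y,B_u$ in the same way. Taking a Schur complement in the two scalar coordinates gives

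$$\Delta_t(u)=\Big(\prod_iu_i\Big)\,m_Xm_Y\det(I+t^2A_uB_u).\tag{4}$$

A determinant is affine along each rank-one direction. Together with (4), this shows that $\Delta_t(u)$ is a polynomial in $(t^2,u)$. It is homogeneous of degree $2n-2$ in $(t,u)$, and it is unchanged by translating either sample.

Since $\partial F_t/\partial u_i=(1-\mathrm{lev}_i)/u_i-1$, we read (3) as $\nabla F_t(u)=0$. By (4), $u(0):=(1-\frac1n)\mathbf 1$ solves this equation at $t=0$.

**Definition (SLR).** Let $u(t)$, $t\in[0,n]$, be the continuous path of solutions starting at $u(0)$. Output

$$\widehat D:=\frac1{n^2}\sum_{i,j\in[n]}\|X_i-Y_j\|^2-\frac1n\sum_{i=1}^{2n}\widehat s_i,\qquad\text{where}\quad \widehat s_i:=\frac{2n}{\pi}\int_{1/n}^{n}\big(u_i(0)-u_i(t)\big)\frac{dt}{t^2}.\tag{5}$$

If the path does not exist or is not unique, output $0$.

For comparison, the plug-in estimator is obtained by replacing $u_i(t)$ with $1-\mathrm{lev}_i(t,\mathbf 1)$ and integrating over $(0,\infty)$. It thus corresponds to a single iteration of (3).

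### 3.2 Expansion around the population leverage scores

By translation invariance, in the analysis we may form the $z_i$ from $X_i-\mu$ and $Y_i-\nu$. Write $\xi_1,\dots,\xi_{2n}$ for the whitened samples, where the last $n$ are distributed as $\zeta$. Set

$$\Sigma:=\sum_i\mathbb Ez_iz_i^\top=\operatorname{diag}(1,A,1,B),\qquad R_t:=(\Omega/t+\Sigma)^{-1},\qquad g_t(z,z'):=z^\top R_tz'.$$

The *population leverage scores* are $\ell_i(t):=g_t(z_i,z_i)$. We let $t$ range over $\mathbb T\cup\mathbb D$, where

$$\mathbb T:=\{re^{\mathrm i\theta}:0\le r\le3n,\ |\theta|\le\pi/4\},\qquad\mathbb D:=\{t\in\mathbb C:|t|\le\tfrac12\}.$$

Put $\alpha(x):=\frac{x^2}{1+x^2}$ and $\beta(x):=\frac{x}{1+x^2}$. For these $t$ and all $\lambda\in[0,1]$, we have $|\alpha(t\lambda)|,|\beta(t\lambda)|\le1$.

**Lemma 4.** *$R_t$ extends holomorphically to a neighborhood of $\mathbb T\cup\mathbb D$, and*

$$n\,g_t(z_i,z_j)=\begin{cases}1+\xi_i^\top\alpha(t\Lambda)\xi_j&\text{if } i,j\le n\text{ or }i,j>n,\\ -\xi_i^\top\beta(t\Lambda)\xi_j&\text{if } i\le n<j,\\ \xi_i^\top\beta(t\Lambda)\xi_j&\text{if } j\le n<i.\end{cases}$$

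*Proof.* On the two scalar coordinates $R_t$ is the identity. On the others it equals

$$\begin{pmatrix}A&I/t\\-I/t&B\end{pmatrix}^{-1}=\begin{pmatrix}t^2B(I+t^2AB)^{-1}&-t(I+t^2BA)^{-1}\\ t(I+t^2AB)^{-1}&t^2A(I+t^2BA)^{-1}\end{pmatrix}.$$

Multiply on both sides by $\operatorname{diag}(A^{1/2},B^{1/2})$. Then use $(I+t^2AB)^{-1}A^{1/2}=A^{1/2}(I+t^2A^{1/2}BA^{1/2})^{-1}$, the same identity with $A,B$ exchanged, and the singular value decomposition. ∎

For vectors $y_1,\dots,y_k$, define the *hollow determinant*

$$\operatorname{hdet}_t(y_1,\dots,y_k):=\det\big[g_t(y_i,y_j)\,\mathbb I_{i\ne j}\big]_{i,j\in[k]}.$$

It equals $1$ for $k=0$ and $0$ for $k=1$. Consider the entire function $\Psi_t(H):=\det(I+R_tH)\,e^{-\operatorname{Tr}(R_tH)}$. Let $\partial_i$ denote differentiation in $H$ along $z_iz_i^\top$, and let $\partial^S:=\prod_{i\in S}\partial_i$. Define

$$Z_S(t):=\partial^S\prod_{i\notin S}(1+\partial_i)\,\Psi_t(-\Sigma),\qquad \mathcal Z_t(h):=\sum_{S\subseteq[2n]}Z_S(t)\prod_{i\in S}\frac{-h_i}{1+h_i}.$$

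**Lemma 5.** *We have $\partial^S\Psi_t(0)=\operatorname{hdet}_t((z_i)_{i\in S})$. Moreover, for $h\in\mathbb C^{2n}$ with no coordinate equal to $-1$,*

$$\Delta_t\big(\mathbf 1-\ell(t)+h\big)=\det(I+t^2AB)\;e^{-\sum_i\mathbb E\ell_i(t)}\;\prod_i(1+h_i)\;\mathcal Z_t(h).\tag{6}$$

*Each $Z_S(t)$ is holomorphic on a neighborhood of $\mathbb T\cup\mathbb D$ and even on $\mathbb D$.*

*Proof.* Take scalars $v_i$ and put $u_i=v_i-\ell_i(t)$. Moving the exponential past $\partial_i$ replaces $\partial_i$ by $\partial_i-\ell_i$. Since the determinant is affine along rank-one directions,

$$\prod_{i\in S}(v_i+\partial_i)\Psi_t(H)=e^{-\operatorname{Tr}(R_tH)}\Big(\prod_{i\in S}u_i\Big)\det\Big(I+R_tH+R_t\sum_{i\in S}\frac{z_iz_i^\top}{u_i}\Big).$$

This extends to vanishing $u_i$ by continuity. At $H=0$, Sylvester's determinant identity turns the right side into $\det[u_i\mathbb I_{i=j}+g_t(z_i,z_j)]_{i,j\in S}$. Taking $v=0$ proves the first claim.

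Now take $S=[2n]$, $H=-\Sigma$ and $v=\mathbf 1+h$. We have

$$I-R_t\Sigma=R_t\Omega/t,\qquad \det R_t=\frac{t^{2d}}{\det(I+t^2AB)},\qquad \operatorname{Tr}(R_t\Sigma)=\sum_i\mathbb E\ell_i.$$

Also $v_i+\partial_i=(1+h_i)\big(1+\partial_i-\frac{h_i}{1+h_i}\partial_i\big)$. Substituting these gives (6). Holomorphy follows from Lemma 4. Every factor of (6) other than $\mathcal Z_t$ is even in $t$, so $\mathcal Z_t$ and its coefficients are even too. ∎

## 4 Bounding the Nonlinear Factor

This section shows that $\mathcal Z_t(h)=1+O(\tau/n)$, simultaneously for all $h$ in a ball of constant radius. Let $\Pi$ be the equal mixture of the laws of $z_1$ and $z_{n+1}$. For an admissible seminorm in the variable $t$, put

$$K(z,z'):=\|g(z,z')\|_\circ^2,\qquad\Gamma:=\|K\|_{L^2(\Pi\otimes\Pi)}.$$

The kernel $K$ is symmetric by Lemma 4.

### 4.1 Second moments of hollow determinants

**Lemma 6.** *Let $k\ge2$, and let $y_1,\dots,y_k$ be independent, each distributed as $z_1$ or $z_{n+1}$. Then*

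$$\mathbb E\|\operatorname{hdet}(y_1,\dots,y_k)\|_\circ^2\le k^2(2k\Gamma)^k.$$

*Proof.* Assume $\Gamma<\infty$. At the cost of a factor $2^k$, we may take the $y_i$ i.i.d. from $\Pi$. Fix $\varepsilon>0$ and set $w(y):=\|K(y,\cdot)\|_{L^2(\Pi)}+\varepsilon$. By Cauchy–Schwarz,

$$\int K(y,y')\,\frac{w(y)}{w(y')}\,\Pi(dy)\le\|w\|_{L^2(\Pi)}\le\Gamma+\varepsilon.\tag{7}$$

Conjugating the hollow matrix by $\operatorname{diag}(w(y_i)^{1/2})$ preserves its determinant. Lemma 3(a) therefore gives

$$\|\operatorname{hdet}\|_\circ^2\le k^2\prod_i\sum_{j\ne i}K(y_i,y_j)\frac{w(y_i)}{w(y_j)}=k^2\sum_m\prod_iK(y_i,y_{m(i)})\frac{w(y_i)}{w(y_{m(i)})}.$$

The last sum is over the $(k-1)^k$ maps $m:[k]\to[k]$ without fixed points.

Fix such a map. If $i$ is not in its image, then $y_i$ occurs in only one factor. Integrate it using (7), which costs at most $\Gamma+\varepsilon$, and delete $i$. Repeat until $m$ permutes the remaining indices.

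At that point the factors $w$ cancel, and the remaining indices form cycles of lengths $r\ge2$. A cycle of length $r$ contributes the trace of the $r$th power of the integral operator with kernel $K$. This operator is self-adjoint with Hilbert–Schmidt norm $\Gamma$, so the trace is at most $\Gamma^r$. Each map thus contributes at most $(\Gamma+\varepsilon)^k$. Let $\varepsilon\to0$. ∎

### 4.2 Summing the expansion

**Proposition 1.** *There is a universal $c>0$ such that, if $n\Gamma\le c$, then*

$$\mathbb E\sum_{S\subseteq[2n]}\|Z_S-\mathbb I_{S=\emptyset}\|_\circ^2\lesssim(n\Gamma)^2.$$

*Proof.* Let $\bar\partial_i$ denote differentiation along $\mathbb Ez_iz_i^\top$. It takes one value $\bar\partial_X$ for $i\le n$ and another value $\bar\partial_Y$ for $i>n$. By Taylor's formula, evaluating at $-\Sigma$ is the same as applying $e^{-n\bar\partial_X-n\bar\partial_Y}$ and evaluating at $0$. Writing $1+\partial_i=(1+\bar\partial_i)+(\partial_i-\bar\partial_i)$, we obtain the pointwise convergent expansion

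$$Z_S=\sum_{T\subseteq[2n]\setminus S}\ \sum_{j\ge0}G_{S,T,j},\qquad G_{S,T,j}:=\partial^S\prod_{i\in T}(\partial_i-\bar\partial_i)\ b^{(j)}_{S\cup T}(\bar\partial_X,\bar\partial_Y)\,\Psi_t(0).$$

Here, if $V$ contains $v_1$ indices from the first sample and $v_2$ from the second, $b_V^{(j)}$ is the homogeneous part of degree $j$ of

$$b_V(x,y):=\big[(1+x)e^{-x}\big]^{n-v_1}\big[(1+y)e^{-y}\big]^{n-v_2}e^{-v_1x-v_2y}.$$

Fix $s=|S|$, $r=|T|$ and $j$, and let $k=s+r+j$. Each factor $\bar\partial_X$ or $\bar\partial_Y$ is the expectation of the derivative along a fresh independent sample. By Lemma 5, each monomial of $b^{(j)}_{S\cup T}$ therefore yields a $k\times k$ hollow determinant, averaged over $j$ fresh samples and centered in each variable of $T$. The term with $k=0$ equals $1$, and the terms with $k=1$ vanish. Suppose now that $k\ge2$.

We first bound the coefficients. For complex $x$ we have $|1+x|^2\le e^{2\operatorname{Re}x+|x|^2}$, so $|(1+x)e^{-x}|\le e^{|x|^2/2}$. Also $v_1+v_2\le\min\{k,2n\}\le\sqrt{2nk}$. Hence $|b_{S\cup T}|\le e^{3k}$ on the torus $|x|=|y|=\sqrt{k/n}$. By Cauchy's estimate, each of the $j+1$ coefficients of degree $j$ has modulus at most $e^{3k}(n/k)^{j/2}$.

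Averaging over a variable does not increase $(\mathbb E\|\cdot\|_\circ^2)^{1/2}$, and centering in a variable at most doubles it. Lemma 6 now gives

$$\mathbb E\|G_{S,T,j}\|_\circ^2\le C^k(n/k)^j(k\Gamma)^k.$$

The number of pairs $(S,T)$ of the given sizes is at most $\frac{(2n)^{s+r}}{s!\,r!}\le e^{2k}(2n/k)^{s+r}$. Applying Lemma 3(b) conditionally on $(z_i)_{i\in S}$, we conclude that

$$\mathbb E\sum_{|S|=s}\Big\|\sum_{|T|=r}G_{S,T,j}\Big\|_\circ^2\le(C'n\Gamma)^k.$$

At most $(k+1)^2$ triples $(s,r,j)$ have sum $k$. By Minkowski's inequality and Fatou's lemma, the square root of the quantity in the proposition is at most $\sum_{k\ge2}(k+1)^2(C'n\Gamma)^{k/2}\lesssim n\Gamma$. ∎

### 4.3 Pointwise and uniform bounds

Define

$$\mathcal E(t)^2:=\sum_S|Z_S(t)-\mathbb I_{S=\emptyset}|^2,\qquad\mathcal V(t)^2:=\sum_S|Z_S(t)-Z_S(0)|^2.$$

The uniform bound on $\mathcal E$ below will give existence of the path $u(t)$. The pointwise bound on $\mathcal V$ will give its accuracy.

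**Proposition 2.** *If $n\ge C\tau_*$, then*

$$\Big\|\sup_{t\in\mathbb T}\mathcal E(t)\Big\|_{L^2}\lesssim\frac{\tau_*}{n},\qquad\text{and}\qquad\|\mathcal V(t)\|_{L^2}\lesssim\frac\tau n\min\{1,t^2\}\quad\text{for all }t\in[0,n].$$

*Proof.* **Pointwise bound.** Take the seminorm given by evaluation at a single $t\in\mathbb T\cup\mathbb D$. Lemmas 1(b) and 4 give $\Gamma\lesssim\tau/n^2$, so $\|\mathcal E(t)\|_{L^2}\lesssim\tau/n$ by Proposition 1. This proves the claim on $\mathcal V(t)$ for $t\ge\frac14$. For $t<\frac14$, an even holomorphic function $G$ satisfies

$$G(t)-G(0)=\frac{t^2}{2\pi\mathrm i}\oint_{|x|=1/2}\frac{G(x)}{x^2(x-t)}\,dx.$$

Apply this to the vector $G=(Z_S-\mathbb I_{S=\emptyset})_S$ and use Minkowski's inequality.

**Uniform bound.** We use dyadic chaining. Let $\gamma:[0,1]\to\partial\mathbb T$ traverse the boundary once, starting and ending at $0$. Put $\|G\|_{(0)}:=|G(0)|$, and for $l\ge1$ put

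$$\|G\|_{(l)}^4:=\sum_{j=1}^{2^l}\big|G(\gamma(j2^{-l}))-G(\gamma((j-1)2^{-l}))\big|^4.$$

Suppose that $v_l>0$ satisfy $\mathbb E_{\Pi\otimes\Pi}\|g\|_{(l)}^4\le v_l^4$, and let $v:=\sum_lv_l$. Define $\|G\|_\circ^4:=\sum_l(v/v_l)^3\|G\|_{(l)}^4$. At dyadic points of the curve, binary expansion and Hölder's inequality give $|G|\le\sum_l\|G\|_{(l)}\le\|G\|_\circ$. So this seminorm is admissible, and it has $\Gamma\le v^2$.

By continuity and the maximum principle, $\sup_{\mathbb T}\mathcal E^2\le\sum_S\|Z_S-\mathbb I_{S=\emptyset}\|_\circ^2$. In view of Proposition 1, it suffices to choose $\gamma$ so that $v\lesssim\sqrt{\tau_*}/n$. We can always take $v_0=1/n$.

For $|\arg x|\le\pi/4$ we have $|\alpha'(x)|,|\beta'(x)|\lesssim(1+|x|)^{-2}$. Hence the increments of $\alpha(t\lambda_a)$ and $\beta(t\lambda_a)$ along an arc of $\partial\mathbb T$ are bounded, up to a constant, by the mass of that arc under

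$$m_a(dt):=\frac{\lambda_a\,|dt|}{(1+\lambda_a|t|)^2}.$$

Each $m_a$ has total mass at most $3$, and $m_a(dt)\le|dt|/(1+|t|)$. Let $M_j$ be the increment of $\alpha(t\Lambda)$, or of $\beta(t\Lambda)$, over the $j$th arc at level $l$. We consider two parametrizations.

First, let $\gamma$ have constant speed for the measure $|dt|/(1+|t|)$, whose total mass is $O(\log n)$. Then $|(M_j)_{aa}|\lesssim\min\{1,2^{-l}\log n\}$ and $\sum_j|(M_j)_{aa}|\lesssim1$. By Lemma 1(c), we can take

$$v_l=\frac{C\sqrt\tau}{n}\min\{1,2^{-l}\log n\}^{3/4},\qquad\text{so that}\quad v\lesssim\frac{\sqrt\tau\,\log\log n}{n}.$$

Second, let $\gamma$ have constant speed for $\sum_{a=0}^dm_a$, where $\lambda_0:=1$. Then $\|M_j\|_F^2\lesssim\sum_a|(M_j)_{aa}|\lesssim d2^{-l}$. By Lemma 1(b), we can take $v_l=C\sqrt{\kappa d}\,2^{-l/4}/n$, so that $v\lesssim\sqrt{\kappa d}/n$.

The better of the two choices proves the claim. ∎

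## 5 Guarantees for SLR

Throughout this section, $n\ge C\tau_*$. For a small universal constant $c_0$, define

$$\mathcal G:=\Big\{\sup_{\mathbb T}\mathcal E\le c_0\Big\}\cap\Big\{\sum_i\|\xi_i\|^4\le n^4\Big\}.$$

Proposition 2, Lemma 1(a) and Markov's inequality give $\mathbb P[\mathcal G^c]\lesssim\tau_*^2/n^2$.

### 5.1 Existence and accuracy of the weights

**Lemma 7.** *On $\mathcal G$, the path defining SLR exists and is unique. It has the form $u(t)=\mathbf 1-\ell(t)+h(t)$, where $h$ is continuous on $\mathbb T$, holomorphic in its interior, and satisfies $\|h(t)\|\le\frac1{16}$. For $t\in[0,n]$ the following hold.*

*(a) The map $u\mapsto u+\nabla F_t(u)$ is a $\frac12$-contraction of the ball of radius $\frac18$ about $\mathbf 1-\ell(t)$.*

*(b) We have $\|h(t)\|\lesssim\mathcal V(t)$, and*

$$F_t(u(t))-F_0(u(0))=\log\det(I+t^2AB)+\sum_i\big(\ell_i(t)-\mathbb E\ell_i(t)\big)+\rho(t),\qquad|\rho(t)|\lesssim\mathcal V(t).$$

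*Proof.* Let $\mathbb B_r$ be the closed ball of radius $r$ about $0$ in $\mathbb C^{2n}$. For $h\in\mathbb B_{1/2}$, the vector $\eta_i=-h_i/(1+h_i)$ has norm at most $1$. Therefore

$$\sum_S\prod_{i\in S}|\eta_i|^2=\prod_i(1+|\eta_i|^2)\le e.$$

By Cauchy–Schwarz, $|\mathcal Z_t(h)-1|\le2\mathcal E(t)$ and $|\mathcal Z_t(h)-\mathcal Z_0(h)|\le2\mathcal V(t)$. Thus, on $\mathcal G$, the function $\log\mathcal Z_t$ is holomorphic on $\mathbb B_{1/2}$ for every $t\in\mathbb T$, and

$$|\log\mathcal Z_t|\lesssim c_0,\qquad|\log\mathcal Z_t-\log\mathcal Z_0|\lesssim\mathcal V(t).\tag{8}$$

Cauchy's estimates along unit directions give the same bounds on $\mathbb B_{1/8}$ for the Euclidean norms of the gradients and the operator norms of the Hessians. The constants do not depend on the dimension.

Set

$$\Phi_t(h):=\sum_i\big(\log(1+h_i)-h_i\big)+\log\mathcal Z_t(h).$$

For real $t$ and $h$, identity (6) reads

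$$F_t(\mathbf 1-\ell(t)+h)=\log\det(I+t^2AB)-2n+\sum_i\big(\ell_i(t)-\mathbb E\ell_i(t)\big)+\Phi_t(h).\tag{9}$$

Consider the map

$$h\mapsto h+\nabla\Phi_t(h)=\Big(\frac{h_i^2}{1+h_i}\Big)_i+\nabla\log\mathcal Z_t(h).$$

On $\mathbb B_{1/8}$ its derivative has norm at most $\frac{15}{49}+Cc_0\le\frac12$. It sends $0$ to a point of norm at most $Cc_0\le\frac1{32}$. It is therefore a contraction of $\mathbb B_{1/8}$, with a unique fixed point $h(t)$, and this point lies in $\mathbb B_{1/16}$. This proves (a).

The function $h(t)$ is the uniform limit of the iterates started at $0$. Hence it is continuous on $\mathbb T$, holomorphic in the interior, and real for real $t$. Since $u(0)=\mathbf 1-\ell(0)$ is a critical point of $F_0$, we have $h(0)=0$. No critical point has $\frac1{16}<\|h\|\le\frac18$. So every continuous path of critical points starting at $u(0)$ coincides with this one.

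For (b), contraction and $\nabla\log\mathcal Z_0(0)=0$ give $\|h(t)\|\le2\|\nabla\log\mathcal Z_t(0)\|\lesssim\mathcal V(t)$. By (9) and $\ell(0)=\frac1n\mathbf 1$, we have $\rho(t)=\Phi_t(h(t))-\Phi_0(0)$. On the real ball of radius $\frac18$, the Hessian of $\Phi_t$ is at most $-\frac12I$, so $h(t)$ maximizes $\Phi_t$ there. Thus $\rho(t)=\max\Phi_t-\max\Phi_0$, and (8) bounds this difference. ∎

### 5.2 Error bound

We can now prove our main result.

**Theorem 1.** *There is a universal constant $C$ with the following property. Under Model 1 and Assumption 1, let $n\ge C\tau_*$. Then there is an event $\mathcal G$, with $\mathbb P[\mathcal G^c]\le C\tau_*^2/n^2$, such that the estimator (5) satisfies*

$$\widehat D-D=\frac1n\sum_{i=1}^n\big(\bar\psi(X_i)+\bar\varphi(Y_i)\big)+\mathrm{Rem},\qquad\|\mathrm{Rem}\cdot\mathbb I_{\mathcal G}\|_{L^2}\le\frac{C\tau}{n}.$$

*Consequently (1) holds with probability at least $0.9$, and SLR solves Problem 1 whenever $n\gtrsim\tau_*+\frac\tau\epsilon+\frac{\sigma^2}{\epsilon^2}$.*

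*Proof.* Let $s_i:=\xi_i^\top\Lambda\xi_i$, and let $\bar X,\bar Y$ be the sample means. Averaging (2) over all pairs $(X_i,Y_j)$ gives

$$\mathrm{Rem}=-2(\bar X-\mu)^\top(\bar Y-\nu)-\frac1n\sum_{i=1}^{2n}(\widehat s_i-s_i).$$

The first term has $L^2$ norm $2\sqrt{\operatorname{Tr}(AB)}/n\le2\sqrt d/n$. We bound the second term on $\mathcal G$.

Let $q_i(t):=\xi_i^\top\alpha(t\Lambda)\xi_i$, so that $\ell_i=(1+q_i)/n$. We have $\frac2\pi\int_0^\infty\alpha(t\lambda)t^{-2}dt=\lambda$ and $0\le q_i(t)\le\|\xi_i\|^2\min\{1,t^2\}$. Hence

$$\frac2\pi\int_{1/n}^nq_i(t)\frac{dt}{t^2}=s_i+O\Big(\frac{\|\xi_i\|^2}{n}\Big).\tag{10}$$

Define the linear functional

$$\mathcal I[G]:=\frac2\pi\int_{1/n}^nG'(t)\frac{dt}{t}=\frac2\pi\Big(\frac{G(n)}n-nG(1/n)+\int_{1/n}^nG(t)\frac{dt}{t^2}\Big).$$

Euler's identity for the homogeneous polynomial $\Delta$, together with $\nabla F_t(u(t))=0$, gives

$$t\,\frac{d}{dt}F_t(u(t))=2n-2-\sum_iu_i(t)=\sum_i\big(u_i(0)-u_i(t)\big).$$

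Write $L(t):=\log\det(I+t^2AB)$. By (5) and Lemma 7(b),

$$\frac1n\sum_i\widehat s_i=\mathcal I[L]+\frac1n\sum_i\mathcal I[q_i-\mathbb Eq_i]+\mathcal I[\rho].$$

We treat the three terms in order.

- We have $tL'(t)=2\operatorname{Tr}\alpha(t\Lambda)=\frac1n\sum_i\mathbb Eq_i(t)$. The first form of $\mathcal I$ and (10) give $\mathcal I[L]=\frac1n\sum_i\mathbb Es_i+O(d/n)$.
- The second form of $\mathcal I$ and (10) give $\mathcal I[q_i-\mathbb Eq_i]=s_i-\mathbb Es_i+O((\|\xi_i\|^2+d)/n)$. The error term has $L^2$ norm $O(\tau/n)$ by Lemma 1(a).
- The second form of $\mathcal I$, Lemma 7(b), Proposition 2 and Minkowski's inequality give
$$\|\mathcal I[\rho]\,\mathbb I_{\mathcal G}\|_{L^2}\lesssim\frac\tau n\Big(\frac2n+\int_0^\infty\min\{1,t^2\}\frac{dt}{t^2}\Big)\lesssim\frac\tau n.$$

Adding these estimates bounds $\mathrm{Rem}$. The remaining claims follow from Chebyshev's inequality. ∎

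**Corollary 1.** *The SLR bounds in Table 1 hold. Moreover, in the setting of Theorem 1, with probability at least $0.9$,*

$$\Big|\sqrt{\max\{\widehat D,0\}}-\sqrt D\Big|\lesssim\sqrt{\tau/n}.$$

*In particular, $O(\kappa d/\epsilon^2)$ samples suffice to estimate $\sqrt D$ to any error $\epsilon\le1$.*

*Proof.* We combine (1) with Lemma 2.

- For Gaussians, $v=2$ and $\kappa\le3$.
- If the whitened norms are $O(\sqrt d)$, then $\mathbb E(\xi^\top M\xi)^2\lesssim d\,\mathbb E\|M\xi\|^2$, so $v\lesssim d$. Also $\tau(P)^2\lesssim d^2\,\mathbb E\langle\xi,\xi'\rangle^2\le d^3$, and likewise for $Q$.
- In general, we may take $v=\tau\le\kappa d$ by Lemma 1.

The last case gives $|\widehat D-D|\lesssim\sqrt{D\tau/n}+\tau/n$. The displayed bound follows from $|\sqrt x-\sqrt D|\le\min\{|x-D|/\sqrt D,\ |x-D|^{1/2}\}$. ∎

### 5.3 Confidence intervals

The scores $\widehat s_i$ also estimate the potentials at the sample points. Let $\widehat\sigma^2$ be the sum of the empirical variances of the two lists

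$$\big(\|X_i-\bar Y\|^2-\widehat s_i\big)_{i\in[n]}\qquad\text{and}\qquad\big(\|Y_i-\bar X\|^2-\widehat s_{n+i}\big)_{i\in[n]}.$$

**Corollary 2.** *Let $d,P,Q$ vary with $n$, subject to Assumption 1. Suppose that $\tau_*=o(n)$, that $\tau=o(\sigma\sqrt n)$, and that the array $\{\bar\psi(X_i),\bar\varphi(Y_i)\}$ satisfies Lindeberg's condition. Then $\sqrt n(\widehat D-D)/\widehat\sigma$ converges in distribution to $\mathcal N(0,1)$.*

For example, if $\kappa=O(1)$ and $\sigma^2\gtrsim d$, both growth conditions hold as soon as $d=o(n)$.

*Proof.* Let $\sigma_n^2$ be the sum of the empirical variances of $(\psi(X_i))_i$ and $(\varphi(Y_i))_i$. Since $u_i(0)-u_i(t)=q_i(t)/n-h_i(t)$, estimate (10) gives

$$\widehat s_i-s_i=-\frac{2n}\pi\int_{1/n}^nh_i(t)\frac{dt}{t^2}+O\Big(\frac{\|\xi_i\|^2}n\Big).$$

By Lemma 7(b) and Proposition 2, the random variable $n^{-1/2}\|\widehat s-s\|\,\mathbb I_{\mathcal G}$ has $L^2$ norm $O(\tau/\sqrt n)$.

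Replacing $\nu$ by $\bar Y$ changes $\|X_i-\nu\|^2$ by a term independent of $i$, plus $-2(X_i-\mu)^\top(\bar Y-\nu)$. The latter has second moment at most $4d/n$. The same applies to the second sample. Hence $\|(\widehat\sigma-\sigma_n)\mathbb I_{\mathcal G}\|_{L^2}\lesssim\tau/\sqrt n=o(\sigma)$.

Lindeberg's condition gives the central limit theorem for the linear term in Theorem 1. It also gives $\sigma_n/\sigma\to1$ in probability. Slutsky's theorem finishes the proof. ∎

### 5.4 Efficient implementation

**Proposition 3.** *On $\mathcal G$, the quantities $\widehat D$ and $\widehat\sigma$ can be computed to additive error $O(n^{-5})$ in $O(nd^{\omega-1}\log^3n)$ arithmetic operations.*

*Proof.* Evaluating $\nabla F_t(u)$ requires forming and inverting $H_t(u)$ and computing all leverage scores. This takes $O(nd^{\omega-1})$ operations. If a coordinate of $u$ vanishes, we first perturb it by a negligible amount. By Lemma 7(a), $O(\log n)$ gradient steps from any point of the contraction ball find $u(t)$ to any inverse-polynomial accuracy. It remains to supply starting points and a quadrature rule.

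For $t\le1/n$, the definition of $\mathcal G$ gives $\|\ell(t)-\ell(0)\|\le nt^2\le\frac1{16}$. So $u(0)$ is a valid starting point for these $t$.

For larger $t$, put $U(x):=u(e^x)$. On $\mathcal G$ we have $\|u\|\lesssim n$ throughout $\mathbb T$. Cauchy's estimate on discs of radius $\frac12$ gives $\|U^{(k)}(x)\|\lesssim n2^kk!$ for real $x\le\log n$. Let $k=\lceil10\log_2n\rceil$. Take a uniform grid with spacing $\delta\in[\frac1{8k},\frac1{4k}]$ that contains $\pm\log n$ and extends $k$ points to the left of $-\log n$.

The polynomial interpolating $U$ at $k$ consecutive grid points approximates $U$ on the following grid interval to within $O(n(2k\delta)^k)=O(n^{-9})$. Errors in the $k$ interpolated values are amplified by at most $\sum_{j\ge1}\binom kj<2^k$.

We therefore move from left to right, computing each grid value to accuracy $2^{-k}n^{-9}$. The extrapolated value is a valid starting point for the next grid point, because $\|h(t)\|\le\frac1{16}$. There are $O(\log^2n)$ grid points. Integrating the piecewise polynomial approximation in (5) gives every $\widehat s_i$ to within $O(n^{-7})$. The first term of (5) is computed from sample means in $O(nd)$ operations. ∎

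## Appendix A: Instance-Wise Lower Bound

Fix a pair $(P,Q)$. Let $\mathcal U_n$ be the set of pairs $(P',Q')$ such that:

- the densities $dP'/dP$ and $dQ'/dQ$ take values in $[\frac12,\frac32]$;
- the means and covariances are within $\sqrt{\tau/n}$ of those of $(P,Q)$, in Euclidean and Frobenius norm respectively.

Let $\epsilon_n^*(P,Q)$ be the infimum of those $\epsilon$ for which some estimator solves Problem 1 on all of $\mathcal U_n$. The estimator may depend on $(P,Q)$.

**Theorem 2.** *Let $d\ge2$ and $aI\preceq A,B\preceq\frac12I$ for some $a>0$. Put $p:=4+\log n$.*

*(a) If $\mathbb E\bar\psi^4+\mathbb E\bar\varphi^4\le n\sigma^4$, then $\epsilon_n^*\gtrsim\sigma/\sqrt n$.*

*(b) If $\|\xi\|^2$ and $\|\zeta\|^2$ have $L^p$ norm at most $\sqrt{n\tau/p}$, then $\epsilon_n^*\gtrsim a\tau/n$.*

*(c) If $n\ge C\tau_*$, then SLR solves Problem 1 on all of $\mathcal U_n$ with $\epsilon\lesssim_a\sigma/\sqrt n+\tau/n$.*

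*When all three conditions hold,*

$$\epsilon_n^*(P,Q)\asymp_a\frac\sigma{\sqrt n}+\frac\tau n.$$

The condition in (a) holds when the potentials have kurtosis at most $n$. If the whitened norms are $O(\sqrt d)$, or the data are Gaussian, the condition in (b) holds once $n\gtrsim d\log d$.

We first record how $D$ responds to a change of density. In this appendix, $\langle f,f'\rangle_Q:=\mathbb E_Q[ff']$ and $\|f\|_Q^2:=\mathbb E_Qf^2$. Put $\Xi:=\zeta\zeta^\top-I$.

**Lemma 8.** *In the setting of Theorem 2, let $\mathbb E_Qf=0$ and $|f|\le\frac12$. Put $dQ_f:=(1+f)\,dQ$ and $S_f:=\mathbb E_Q[f\Xi]$. Then*

$$D(P,Q_f)\ge D+\langle f,\varphi\rangle_Q+\frac a5\|S_f\|_F^2.$$

*The mean of $Q_f$ is within $\|f\|_Q$ of $\nu$. Its covariance is within $\|S_f\|_F+\|f\|_Q$ of $B$ in Frobenius norm.*

*Proof.* Integrate (2) against an optimal coupling of the Gaussians that match $P$ and $Q_f$. The potentials are quadratic polynomials, so

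$$D(P,Q_f)=D+\langle f,\varphi\rangle_Q+\mathbb E(\xi-\zeta)^\top\Lambda(\xi-\zeta),\qquad\text{where }\Lambda\succeq aI.$$

Under this coupling, $\mathbb E\xi\xi^\top=I$ and $\mathbb E\zeta\zeta^\top=I+S_f\preceq\frac32I$. Thus $S_f=\mathbb E[(\zeta-\xi)\zeta^\top+\xi(\zeta-\xi)^\top]$. Cauchy–Schwarz gives $\|S_f\|_F^2\le(\sqrt{3/2}+1)^2\,\mathbb E\|\xi-\zeta\|^2\le5\,\mathbb E\|\xi-\zeta\|^2$, which proves the first claim.

Under $Q_f$, the vector $\zeta$ has mean $m=\mathbb E_Q[f\zeta]$ and covariance $I+S_f-mm^\top$. Bessel's inequality gives $\|m\|\le\|f\|_Q\le\frac12$. The other two claims follow. ∎

We use two further facts. First, Lemma 1(a) and duality give

$$\|\mathbb E_Q[f\Xi]\|_F\le\sqrt\tau\,\|f\|_Q\qquad\text{for every }f\in L^2(Q).\tag{11}$$

Second, consider a mixture of the laws $Q_f^{\otimes n}$ over a random $f$, and let $f'$ be an independent copy of $f$. The mixture has chi-squared divergence $\mathbb E(1+\langle f,f'\rangle_Q)^n-1$ from $Q^{\otimes n}$. If this is at most $\frac14$, then the total variation distance is at most $\frac14$, so no test has both error probabilities at most $\frac13$. Suppose also that every $(P,Q_f)$ in the mixture lies in $\mathcal U_n$ and has $D(P,Q_f)\ge D+\delta$. Then $\epsilon_n^*\ge\delta/2$.

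*Proof of Theorem 2.* Let $c>0$ be a small universal constant. The implied constants below do not depend on $c$.

**Part (a).** We may assume $\sigma>0$ and, by symmetry, $\mathbb E\bar\varphi^2\ge\sigma^2/2$. Let $f$ be the centered version of

$$\frac{c}{\sigma\sqrt n}\,\bar\varphi\,\mathbb I_{|\bar\varphi|\le2\sigma\sqrt n}.$$

Then $|f|\le4c$ and $\|f\|_Q\le c/\sqrt n$. By the moment hypothesis, truncation removes at most $\sigma^2/4$ from $\mathbb E\bar\varphi^2$. Hence $\langle f,\varphi\rangle_Q\ge c\sigma/(4\sqrt n)$.

By Lemma 8 and (11), $(P,Q_f)$ lies in $\mathcal U_n$, and its FID exceeds $D$ by at least this amount. The chi-squared divergence is at most $e^{c^2}-1$. This proves (a).

**Part (b).** The covariances have full rank, so $\tau(P),\tau(Q)\ge d$. By symmetry, assume $\tau=\tau(Q)$. Let $\mathcal K:=\mathbb E_Q[\Xi\otimes\Xi]$, viewed as an operator on symmetric matrices. Then

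$$\|\mathcal K\|_F^2=\tau^2-2\,\mathbb E\|\zeta\|^4+d^2.$$

The symmetrization of the tensor $I\otimes I$ has squared norm $d(d+2)/3\le2d^2/3$. Hence $d^2\le\mathbb E\|\zeta\|^4\le\sqrt{2/3}\,d\tau$, and therefore

$$\tau^2/3\le\|\mathcal K\|_F^2\le\tau^2.$$

Let $W$ be a standard Gaussian element of the space of symmetric matrices with the Frobenius inner product. Put $\theta^2:=c/(n\tau)$ and define

$$e_W:=\theta\langle W,\Xi\rangle,\qquad r_W:=e_W\,\mathbb I_{|e_W|>1/4},\qquad f_W:=e_W-r_W+\mathbb E_Qr_W.$$

Then $\mathbb E_Qf_W=0$, $|f_W|\le\frac12$ and $\|f_W\|_Q\le\|e_W\|_Q$. Also $\mathbb E_Q[e_W\Xi]=\theta\mathcal KW$.

By hypothesis, $\|\Xi\|_F$ has $L^p$ norm at most $2\sqrt{n\tau/p}$. Gaussian moment bounds then give

$$\mathbb E_W\|r_W\|_Q^2\le4^p\,\mathbb E|e_W|^p\le(64c)^{p/2}\lesssim c^2/n.$$

By Lemma 1(a), $\mathbb E_W\|e_W\|_Q^2\le cd/n$. By the Paley–Zygmund inequality, $\|\mathcal KW\|_F^2\ge\frac12\|\mathcal K\|_F^2$ with probability at least $\frac1{12}$. Combining these facts with Markov's inequality and the symmetry $W\mapsto-W$, we obtain a set $\mathcal H$ of probability at least $\frac1{40}$ on which

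$$\|\theta\mathcal KW\|_F^2\asymp\frac{c\tau}n,\qquad\|r_W\|_Q^2\lesssim\frac{c^2}n,\qquad\|f_W\|_Q^2\lesssim\frac{cd}n,\qquad\langle f_W,\varphi\rangle_Q\ge0.$$

On $\mathcal H$, (11) gives $\|S_{f_W}-\theta\mathcal KW\|_F\lesssim c\sqrt{\tau/n}$. For small $c$ it follows that $\|S_{f_W}\|_F^2\asymp c\tau/n$. By Lemma 8, $(P,Q_{f_W})\in\mathcal U_n$ and $D(P,Q_{f_W})-D\gtrsim ac\tau/n$.

It remains to bound the chi-squared divergence of the mixture over $W$ conditioned on $\mathcal H$. Let $W,W'\in\mathcal H$. We have

$$\langle e_W,e_{W'}\rangle_Q=\langle f_W,f_{W'}\rangle_Q+\langle r_W,f_{W'}\rangle_Q+\langle f_W,r_{W'}\rangle_Q+\operatorname{Cov}_Q(r_W,r_{W'}).$$

Since $|r_W|\le4r_W^2$ and $|f_W|\le\frac12$, the last three terms are $O(c^2/n)$. Thus

$$n\langle f_W,f_{W'}\rangle_Q=J+O(c^2),\qquad J:=\frac c\tau\langle W,\mathcal KW'\rangle.$$

For independent, unconditioned $W,W'$, we have $\mathbb Ee^J\ge1$ and

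$$\mathbb Ee^{2J}=\det\big(I-4c^2\mathcal K^2/\tau^2\big)^{-1/2}=1+O(c^2).$$

Hence $\mathbb E(e^J-1)^2\lesssim c^2$, and so $\mathbb E[e^J\mid W,W'\in\mathcal H]\le1+O(c)$. Using $(1+x)^n\le e^{nx}$, the chi-squared divergence is $O(c)$. This proves (b).

**Part (c).** Let $(P',Q')\in\mathcal U_n$, and mark its parameters with primes. The density bounds imply that the variance of every function changes by a factor in $[\frac12,\frac32]$. In particular, $\frac a2I\preceq A',B'\preceq I$.

The whitened vector for $Q'$ is $M(\zeta-m)$, with $\|M\|^2\le2$ and $\|m\|\le\frac12$, and similarly for $P'$. Expanding and using the density bounds with Lemma 1(a,b), we get $\tau'\lesssim\tau$ and $\kappa'\lesssim\kappa$.

Write $y=Y-\nu$. Then $\zeta^\top\Lambda\zeta=y^\top Ny$, where $N=B^{-1/2}(B^{1/2}AB^{1/2})^{1/2}B^{-1/2}$. Matrix products, inverses and square roots are Lipschitz in Frobenius norm on matrices with spectrum in a fixed compact subset of $(0,\infty)$. Hence $\|N'-N\|_F\lesssim_a\sqrt{\tau/n}$. Up to an additive constant,

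$$\varphi'-\varphi=-y^\top(N'-N)y+2y^\top\big(\mu-\mu'+N'(\nu'-\nu)\big).$$

By Lemma 1(a), this has variance $O_a(\tau^2/n)$. The same holds for $\psi'-\psi$. Therefore $\sigma'\lesssim_a\sigma+\tau/\sqrt n$, and Theorem 1 applied to $(P',Q')$ gives (c). ∎

**Remark 1 (clustered features).** Let $\chi=(\pm\sqrt k\,e_j,\ g)$. Here the sign and the index $j\in[k]$ are uniform, $g\sim\mathcal N(0,I_{d-k})$, and all three are independent. The vector $\chi$ is isotropic, with

$$\tau^2=k^3+6k(d-k)+3(d-k)(d-k+2)\asymp k^3+d^2.$$

Let $P=Q$ be the law of $\chi/\sqrt2$, so that $\sigma=0$. Under the sample size conditions of Theorem 2, the local minimax error is of order $(d+k^{3/2})/n$.

For $k=d$, the distribution is supported on a sphere, and part (b) applies as soon as $n\ge p\sqrt d$. Thus, for large $d$ and any $\epsilon\le1$, solving Problem 1 near this pair requires $\Omega(d^{3/2}/\epsilon)$ samples.
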